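\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Greedy Block Coordinate Descent: A Short Proof of Limit-Point
Optimality for Convex $\ell_1$-Composite Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Liu and Mazumder's theorem that, for a convex,
coordinate-wise smooth loss with an $\ell_1$ penalty, all limit points of exact
block minimization under the Gauss--Southwell-s rule are optimal. The proof
combines two elementary inequalities and telescopes. The iterates approach the
solution set when that set is nonempty and bounded. For LASSO problems with
full-column-rank blocks, including those of the FAST framework, they converge
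linearly to a single solution. The original statement also asserts convergence
to a single point for general losses; an explicit example shows that this
assertion needs an additional hypothesis.
\end{abstract}

\section{Introduction}

Greedy block coordinate descent (GBCD) is attractive when ranking the blocks of
a problem costs much less than updating them. The FAST framework of Liu and
Mazumder \cite{fast} is a good example. It fits piecewise constant additive
models by repeatedly minimizing over the steepest block, as measured by the
block Gauss--Southwell-s (BGS) rule. The guarantee for this algorithm, BGS-GBCD,
is Proposition~1 of \cite{fast}. For $F=f+\lambda\|\cdot\|_1$ with $f$ convex
and coordinate-wise smooth, it makes two assertions: that all limit points of
the iterates minimize $F$, and that the iterates converge to such a point.

We prove the first assertion in full by following the steepness of the blocks
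from one iteration to the next. The second, read literally as convergence of
the whole sequence for every such $f$, is false. We prove it in the sense of
convergence to the solution set, when that set is nonempty and bounded, and in
the literal sense for the problems that FAST solves.

\medskip
\noindent\textbf{Main Contributions}
\begin{itemize}
\item We derive the optimality of limit points from one potential inequality,
with no added assumptions. Convergence to a nonempty bounded solution set
follows at once (Proposition~\ref{prop:main}).
\item From the same inequality we obtain linear convergence of the iterates on
LASSO problems whose blocks have full column rank, even when the solution is
not unique (Proposition~\ref{prop:lasso}).
\item We give a five-variable problem that meets the hypotheses of \cite{fast}
and on which the iterates oscillate forever (Proposition~\ref{prop:example}).
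\end{itemize}

After describing the obstacle and the existing analyses, we set up the
algorithm (\S\ref{sec:framework}), derive the potential inequality
(\S\ref{sec:analysis}), and turn to convergence of the whole sequence
(\S\ref{sec:iterates}).

\subsection{Why Is the BGS Rule Hard to Analyze?}

A steep block need not offer much descent \cite{nutini}. For
$F(x)=\frac12x^2+|x|$, the slope at $x=\varepsilon>0$ exceeds $1$, yet exact
minimization gains only $\varepsilon+\varepsilon^2/2$. The usual argument, which
bounds each decrease from below by a multiple of the squared slope, therefore
fails. But this update does accomplish something: it sets the slope to zero.
Slopes can grow back only if the gradient of $f$ moves, and moving the gradient
costs objective value. Our proof makes these two statements quantitative.

\subsection{Existing Convergence Analyses}

Wu and Lange \cite[Proposition~1]{wulange} treat least squares with
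single-coordinate updates. They show that cluster points are optimal and that
the iterates converge if the minimizer is unique. Karimireddy et al.\
\cite{karimireddy} obtain dimension-free rates for general smooth convex losses,
again for single coordinates. They modify the update so that no coordinate
crosses zero, divide the steps into good and bad ones, and bound the number of
bad steps. Liu and Mazumder \cite{fast} state the block result, together with a
block analogue of the good-step bound. Their proofs are in a separate
supplement, which we have not consulted and do not use.

Our argument has familiar ingredients. Inequality~\eqref{eq:drift} adapts a
textbook bound \cite[Theorem~2.1.5]{nesterov}, and Hong et al.\ \cite{hong}
already measure the progress of exact block minimization by gradient
differences. The fact that an untouched block keeps its penalty subgradients is
routine in analyses of cyclic methods \cite{palm}. What we add is the
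contraction~\eqref{eq:contract} for the greedy rule and the potential it yields.

\section{Optimization Framework}\label{sec:framework}

\subsection{Optimization Problem}

Split $\theta\in\R^N$ into blocks $\theta_1,\dots,\theta_p$. We write $x[i]$ for
the $i$th coordinate of a vector, $e_i$ for the $i$th unit vector, $\nabla_jf$
for the gradient in block $j$, and $\|\cdot\|$ for the Euclidean norm. For
$\lambda\ge0$, the problem is
\begin{equation}\label{eq:problem}
\min_\theta\ F(\theta)=f(\theta)+\lambda\|\theta\|_1 .
\end{equation}
Throughout, $f$ is convex, differentiable and coordinate-wise $L$-smooth for
some $L>0$:
\begin{equation}\label{eq:smooth}
f(\theta+ae_i)\le f(\theta)+a\,\nabla f(\theta)[i]+\tfrac L2a^2
\qquad\text{for all }\theta,\ a,\ i .
\end{equation}
Let $\Theta^*$ be the set of minimizers of $F$.

\subsection{Optimization Algorithm}

\noindent\textbf{Block Selections:}
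The steepness of coordinate $i$ is
\[
d[i]=\begin{cases}
\max\{|\nabla f(\theta)[i]|-\lambda,\,0\}&\text{if }\theta[i]=0,\\
\bigl|\nabla f(\theta)[i]+\lambda\sign(\theta[i])\bigr|&\text{otherwise.}
\end{cases}
\]
The BGS rule picks a block $k$ with the largest \emph{score}
$\sigma_k(\theta)=\|d_k\|$. Since $d[i]$ is the distance from
$-\nabla f(\theta)[i]$ to the subdifferential of $\lambda|\cdot|$ at
$\theta[i]$, we have
\begin{equation}\label{eq:score}
\sigma_j(\theta)=\dist\bigl(-\nabla_jf(\theta),\
\lambda\,\partial\|\theta_j\|_1\bigr),
\qquad
s(\theta):=\Bigl(\sum_{j}\sigma_j(\theta)^2\Bigr)^{1/2}
=\dist\bigl(0,\partial F(\theta)\bigr).
\end{equation}
In particular, $\sigma_j(\theta)=0$ exactly when block $j$ is optimal given the
other blocks.

\medskip
\noindent\textbf{Block Updates:}
The selected block is replaced by a minimizer of $F$ over that block. A
\emph{run} of BGS-GBCD is any sequence $\theta^0,\theta^1,\dots$ produced by
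these two operations. The starting point is arbitrary, as are the choices among
tied blocks and among block minimizers. We abbreviate $s_t=s(\theta^t)$.

\section{Potential Argument}\label{sec:analysis}

\subsection{Two Inequalities}

Consider one iteration, which selects block $k$ and moves $\theta$ to
$\theta^+$. Let $\delta=\nabla f(\theta^+)-\nabla f(\theta)$.

\medskip
\noindent\textbf{Score Contraction:}
The update gives $\sigma_k(\theta^+)=0$. For $j\ne k$, the set
$\lambda\,\partial\|\theta_j\|_1$ in \eqref{eq:score} does not change, so
$\sigma_j(\theta^+)\le\sigma_j(\theta)+\|\delta_j\|$. The greedy choice gives
$\sum_{j\ne k}\sigma_j(\theta)^2\le(1-1/p)\,s(\theta)^2$. By the triangle
inequality,
\begin{equation}\label{eq:contract}
s(\theta^+)\le\sqrt{1-1/p}\;s(\theta)+\|\delta\| .
\end{equation}

\noindent\textbf{Gradient Movement:}
Let $\phi(x)=f(x)-f(\theta^+)-\nabla f(\theta^+)^\top(x-\theta^+)$. This function
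is nonnegative by convexity, satisfies \eqref{eq:smooth}, and has
$\nabla\phi(\theta)=-\delta$. Hence, for every coordinate $i$,
\[
0\le\phi\bigl(\theta+\tfrac{\delta[i]}{L}e_i\bigr)
\le\phi(\theta)-\frac{\delta[i]^2}{2L}.
\]
Only block $k$ moves, and
$-\nabla_kf(\theta^+)\in\lambda\,\partial\|\theta_k^+\|_1$, so
$-\nabla f(\theta^+)^\top(\theta-\theta^+)\le
\lambda\|\theta\|_1-\lambda\|\theta^+\|_1$. Averaging the display over $i$ and
using this bound gives
\begin{equation}\label{eq:drift}
\frac{\|\delta\|^2}{2NL}\le\phi(\theta)\le F(\theta)-F(\theta^+).
\end{equation}

\subsection{Convergence Analysis}

The right side of \eqref{eq:contract} is at most the convex combination
$(1-\frac1{2p})\,s(\theta)+\frac1{2p}\,(2p\|\delta\|)$. Squaring gives
$s(\theta^+)^2\le(1-\frac1{2p})\,s(\theta)^2+2p\|\delta\|^2$. By
\eqref{eq:drift}, with $c=4pNL$, every iteration therefore satisfies
\begin{equation}\label{eq:potential}
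\boxed{\ s_{t+1}^2+cF(\theta^{t+1})\ \le\
s_t^2+cF(\theta^t)-\frac{s_t^2}{2p}\ }
\end{equation}
Summing over $t$ yields the main result. The few remaining lines are in
Appendix~\ref{app:main}.

\begin{proposition}\label{prop:main}
Let $f$ be convex and coordinate-wise $L$-smooth, and let $(\theta^t)$ be any
run of BGS-GBCD on Problem~\eqref{eq:problem}.
\begin{enumerate}
\item[(a)] Every limit point of $(\theta^t)$ minimizes $F$.
\item[(b)] Suppose $\Theta^*$ is nonempty and bounded, as is the case whenever
$\lambda>0$ and $f$ is bounded below. Then the run is bounded,
$F(\theta^t)\downarrow\min F$, and $\dist(\theta^t,\Theta^*)\to0$. In
particular, if $F$ has a unique minimizer, then $\theta^t$ converges to it.
\end{enumerate}
\end{proposition}

Part (a) is the first assertion of \cite[Proposition~1]{fast}. Some hypothesis
is needed in (b) for limit points to exist at all. For
$f(\theta)=-\lambda\one^\top\theta$, every nonnegative vector is optimal, and
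exact updates may drift to infinity.

\subsection{Discussion}

The proof treats every iteration alike. It does not track signs or zero
crossings, classify or count steps, or rely on starting at zero. The only
property of the penalty that enters \eqref{eq:potential} and part (a) is that it
is a sum of finite convex functions of the blocks. Both therefore hold for any
such penalty, with scores defined as in \eqref{eq:score}. The price of this
simplicity is that $c$ grows with the dimension, so the argument does not
recover the dimension-free rates that \cite{karimireddy} prove for their
modified method.

\section{Convergence of the Whole Sequence}\label{sec:iterates}

When $F$ has several minimizers, Proposition~\ref{prop:main} does not say
whether a run settles on one of them. We show that it does in FAST, and that in
general it need not.

\subsection{LASSO Problems and FAST}

The following result is proved in Appendix~\ref{app:lasso}.

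\begin{proposition}\label{prop:lasso}
Let $f(\theta)=\frac12\|y-\sum_jB_j\theta_j\|^2$, where each $B_j$ has full
column rank. For every run of BGS-GBCD there are $\theta^*\in\Theta^*$ and
$\rho\in(0,1)$ such that $\|\theta^t-\theta^*\|=O(\rho^t)$.
\end{proposition}

No rank condition is placed on the full design $[B_1\ \cdots\ B_p]$. For cyclic
coordinate descent, Luo and Tseng \cite{luotseng} and Khare and Rajaratnam
\cite{khare} prove convergence of the iterates with a rank-deficient design by
means of Hoffman's error bound. We instead combine \eqref{eq:potential} with a
bound on the objective gap by a multiple of $s_t^2$. Bounds of this type are
known for the LASSO \cite{lipong}; we prove the version we need directly.

FAST solves
\begin{equation}\label{eq:fast}
\min_{\beta_1,\dots,\beta_p\in\R^n}\
\tfrac12\Bigl\|y-\sum_jQ_j^\top\beta_j\Bigr\|^2+\lambda\sum_j\|D\beta_j\|_1 ,
\end{equation}
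where each $Q_j$ is a permutation matrix and $D$ takes successive differences.
Let $A$ be the $n\times(n-1)$ matrix with ones strictly below the diagonal and
zeros elsewhere, so that $DA=I$. The LASSO reformulation in \cite{fast} has
blocks $B_j=Q_j^\top A$, and Proposition~\ref{prop:lasso} applies to it
directly. An update of $\beta_k$ in \eqref{eq:fast} also refits an unpenalized
constant. Centering accounts for this, and the iterates $\beta^t$ converge
linearly to a minimizer of \eqref{eq:fast} as well (Appendix~\ref{app:fast}).

\subsection{General Losses}

With two blocks, BGS-GBCD reduces to alternating minimization. Bolte and Pauwels
\cite[\S5.2]{boltepauwels} showed, using a smooth interpolation theorem, that
alternating minimization can fail to converge on a smooth convex function.
Appendix~\ref{app:example} gives an explicit instance of their phenomenon for
Problem~\eqref{eq:problem}.

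\begin{proposition}\label{prop:example}
For every $\lambda\ge0$ there is a convex, coercive, coordinate-wise $8$-smooth
function $f$ on $\R^3\times\R^2$ for which BGS-GBCD has exactly one run from
$\theta^0=0$, and this run does not converge.
\end{proposition}

The second assertion of \cite[Proposition~1]{fast} therefore cannot hold
literally under its stated hypotheses. Neither bounded sublevel sets nor a
tie-breaking rule would restore it.

\medskip
\noindent\textbf{Conclusion:}
A greedy exact update contracts the total score up to the movement of the
gradient, and that movement is controlled by the decrease in the objective.
For convex, coordinate-wise smooth losses, these two facts prove that the limit
points of BGS-GBCD are optimal. Together with the piecewise quadratic structure
of FAST, they also prove that its iterates converge.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

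(a) Let $\bar\theta$ be a limit point. The values $F(\theta^t)$ do not increase
and $F$ is continuous, so $F(\theta^t)\downarrow F(\bar\theta)$. Summing
\eqref{eq:potential} gives
\[
\frac1{2p}\sum_{t\ge0}s_t^2\le s_0^2+c\bigl(F(\theta^0)-F(\bar\theta)\bigr),
\]
so $s_t\to0$. By \eqref{eq:score}, $F$ has a subgradient of norm $s_t$ at
$\theta^t$. Hence $F(\theta^t)\le F(x)+s_t\|\theta^t-x\|$ for every $x$. Along a
subsequence converging to $\bar\theta$, this gives $F(\bar\theta)\le F(x)$.

(b) If one nonempty sublevel set of a continuous convex function on $\R^N$ is
bounded, then all are \cite[Corollary~8.7.1]{rockafellar}. The run is therefore
bounded. Its limit points lie in $\Theta^*$ by (a), which gives both limits.
Finally, if $\lambda>0$ and $f$ is bounded below, then $F$ is coercive, so
$\Theta^*$ is nonempty and bounded. \qed

\subsection{Proof of Proposition~\ref{prop:lasso}}\label{app:lasso}

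Since $F\ge0$, the values $F(\theta^t)$ decrease to a limit $F_\infty$, and
summing \eqref{eq:potential} gives $s_t\to0$. Put
$\Delta_t=F(\theta^t)-F_\infty$. We first show that, for some $\kappa>0$,
\begin{equation}\label{eq:gap}
\Delta_t\le\kappa s_t^2\qquad\text{for all large }t .
\end{equation}

Fix a sign pattern $\pi\in\{-1,0,1\}^N$ that the run takes infinitely often. Let
$q$ be the convex quadratic $f(x)+\lambda\pi^\top x$, regarded as a function on
the subspace $\{x: x[i]=0\text{ whenever }\pi[i]=0\}$. When
$\sign(\theta^t)=\pi$, we have $q(\theta^t)=F(\theta^t)$ and, by the definition
of $d$, $\|\nabla q(\theta^t)\|\le s_t$. The range of the affine map $\nabla q$
is closed and $s_t\to0$, so this range contains $0$. Thus $q$ attains its
minimum. Diagonalizing its Hessian gives
\[
q(x)-\min q\le\frac{1}{2\mu}\|\nabla q(x)\|^2,
\]
where $\mu$ is the least positive eigenvalue (take $\mu=1$ if there is none).
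Setting $x=\theta^t$ and letting $t\to\infty$ through the times with pattern
$\pi$ shows that $\min q=F_\infty$. Hence $\Delta_t\le s_t^2/(2\mu)$ at those
times. There are finitely many patterns, so \eqref{eq:gap} follows.

Let $V_t=s_t^2+c\Delta_t$. For large $t$ we have $V_t\le(1+c\kappa)s_t^2$, and
\eqref{eq:potential} gives
\[
V_{t+1}\le\Bigl(1-\frac{1}{2p(1+c\kappa)}\Bigr)V_t .
\]
So $\Delta_t$ decays geometrically. If block $k$ is updated at time $t$, the
second inequality in \eqref{eq:drift} gives
$\frac12\|B_k(\theta_k^t-\theta_k^{t+1})\|^2\le\Delta_t$. Every $B_k$ is
injective, so the step lengths decay geometrically too. The run therefore
converges linearly, and its limit is optimal by
Proposition~\ref{prop:main}(a). \qed

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

For $m\ge0$ let $w_m=(2^{-m},4^{-m})$ and $z_m=m\bmod 2$. The set
\[
K=\{(w_m,z_m):m\ge0\}\cup\{(0,0,0),(0,0,1)\}\subset\R^2\times\R
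\]
is compact, and so is its convex hull $C$. On $K$, the affine function
$(u,z)\mapsto u[2]-2^{1-m}u[1]+4^{-m}$ equals $(u[1]-2^{-m})^2$, which is
positive except at $(w_m,z_m)$. The same affine function vanishes at $(w_m,z)$
for every $z$. Consequently,
\begin{equation}\label{eq:fibre}
(w_m,z)\in C\quad\text{if and only if}\quad z=z_m .
\end{equation}

For $u,v\in\R^2$ and $z\in\R$, define
\[
G(u,z,v)=\|u-v\|^2+v[1]^2+3\,v[2]^2+\dist\bigl((u,z),C\bigr)^2 .
\]
Take the blocks $\theta_1=(\one-u,\,z)$ and $\theta_2=\one-v$, and set
$f(\theta)=G(u,z,v)-\lambda\one^\top\theta$. The squared distance to a closed
convex set is convex and has a $2$-Lipschitz gradient, so $f$ is convex and
coordinate-wise $8$-smooth. The first three terms of $G$ form a positive
definite quadratic in $(u,v)$, and the last is at least $\max\{|z|-1,0\}^2$.
Hence $f$ is coercive.

We have $F=G+\lambda(\|\theta\|_1-\one^\top\theta)$. Each block's share of the
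second term is nonnegative and vanishes when that block is nonnegative. So a
unique block minimizer of $G$ that is nonnegative in the $\theta$ coordinates is
also the unique block minimizer of $F$. This applies in both of the following
cases.
\begin{itemize}
\item If $u=w_m$, the unique best $v$ is $(u[1]/2,\,u[2]/4)=w_{m+1}$.
\item If $v=w_m$, the unique best $(u,z)$ is $(w_m,z_m)$. By \eqref{eq:fibre},
this is the only choice at which the first and last terms of $G$ both vanish.
\end{itemize}
The start $\theta^0=0$ is $(u,z,v)=(w_0,z_0,w_0)$. At each point of the path
\[
(w_m,z_m,w_m)\ \to\ (w_m,z_m,w_{m+1})\ \to\ (w_{m+1},z_{m+1},w_{m+1}),
\]
exactly one block is not optimal, so exactly one score is positive. The run is
forced to follow this path. Thus $\theta^{2m}[3]=m\bmod2$, and the run does not
converge. \qed

\section{Centering in FAST}\label{app:fast}

On Problem~\eqref{eq:fast}, the algorithm scores block $j$ using
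$\theta_j=D\beta_j$ and the gradient $-A^\top Q_jr$, where
$r=y-\sum_jQ_j^\top\beta_j$ is the residual of the current model. It then
minimizes over the selected $\beta_k$. Let $P=I-\frac1n\one\one^\top$ and
\[
\widetilde F(\theta)=\tfrac12\Bigl\|Py-\sum_jPQ_j^\top A\theta_j\Bigr\|^2
+\lambda\|\theta\|_1 .
\]
Since $\beta_j=\beta_j[1]\one+A\theta_j$ and $Q_j^\top\one=\one$, the vector
inside the squared norm is $Pr$. The objective of \eqref{eq:fast} therefore
equals $\widetilde F(\theta)+\frac1{2n}(\one^\top r)^2$.

Adding a constant to $\beta_k$ changes only the second term. So each update
minimizes $\widetilde F$ over $\theta_k$ and makes $\one^\top r=0$. For $t\ge1$
we then have $r=Pr$, the scores are those of $\widetilde F$, and $(\theta^t)$ is
a run of BGS-GBCD on $\widetilde F$. If $PQ_j^\top Ax=0$, then $Ax$ is constant
and $x=DAx=0$. Hence Proposition~\ref{prop:lasso} applies.

For $t\ge1$, an update changes a single block and keeps $\one^\top r=0$, so the
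mean $b_j$ of each $\beta_j^t$ stays fixed. Thus
$\beta_j^t=b_j\one+PA\theta_j^t$ converges linearly. At the limit,
$\widetilde F$ is minimal and $\one^\top r=0$, so the limit solves
\eqref{eq:fast}.

\end{document}
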